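\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathbb P}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\LARGE A short proof of asymptotic normality for weighted power sums of extreme values}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a weighted sum of the $p$th powers of the logarithms of the $k_n$ largest values in a sample of size $n$ from a distribution with regularly varying tail, where $p>0$, $k_n\to\infty$ and $k_n/n\to0$. Oluoch and Viharos deduced the asymptotic normality of such sums from the general limit theory of extreme sums. We give a direct proof, based on Potter's bounds, dominated convergence and the central limit theorem for bounded independent variables. The proof needs no smoothness of the weight function, and it shows that the growth condition on $k_n$ in the second part of their theorem can be dropped.
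\end{abstract}

\section{Introduction and results}

Let $X_{1,n}\le\cdots\le X_{n,n}$ be the ordered values of independent observations $X_1,\ldots,X_n$ from a distribution function $F$. Write $\bar F=1-F$ and $Q(s)=\inf\{x:F(x)\ge s\}$. As in \cite{OV}, the notation $F\in\mathcal R_\gamma$, $\gamma>0$, means that $F(1-)=0$ and that $\bar F$ is regularly varying at infinity with index $-1/\gamma$. We fix $p>0$ and integers $k_n$ with
\begin{equation}\label{kn}
1\le k_n<n,\qquad k_n\to\infty,\qquad k_n/n\to0,
\end{equation}
and we study the statistic
\[
S_n(p)=\sum_{i=1}^{k_n}d_{n+1-i,n}\log^pX_{n+1-i,n},
\qquad
d_{n+1-i,n}=n\int_{(i-1)/n}^{i/n}J(s)\,ds .
\]
Unspecified limits are taken as $n\to\infty$.

Cs\"org\H o and Mason \cite{CsM} proved a central limit theorem for unweighted sums of extreme values from exponential-like tails, and Lo \cite{Lo} extended it to the Gumbel domain of attraction. Their method is the weighted approximation of the empirical process by Brownian bridges \cite{CsCsHM}. Cs\"org\H o et al.~\cite{CsHM} determined all subsequential limit laws of extreme sums, and Viharos \cite{V93} did so for linear combinations. Oluoch and Viharos \cite{OV} obtained the normal limit of $S_n(p)$ from these general results. They showed that an auxiliary distribution lies in a maximum domain of attraction, and then applied four lemmas of \cite{CsHM} and a limit theorem of \cite{V93}. More recently, Kevei et al.~\cite{KOV} treated unweighted power sums of $\log(X_{n+1-i,n}/X_{n-k_n,n})$, which become sums of independent terms given the threshold.

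Our only assumption on the weights is the following.

\medskip\noindent
Condition $\mathbf J$: The Borel function $J:(0,1)\to[0,\infty)$ is bounded on compact sets and regularly varying at zero with index $\rho>-1/2$.

\medskip\noindent
This holds under Condition $\mathbf{\bar L}$ of \cite{OV}, with $J(s)=\bar L(1-s)$. That condition also requires continuity, a hypothesis on the derivative of $s^{-\rho}J(s)$ and a uniform integral estimate.

We keep the norming and centering of \cite{OV}. For $0<t<1$ put
\[
g(t)=-\lim_{r\uparrow t}\log^pQ(1-r),\qquad K(t)=\int_{1/2}^tJ\,dg .
\]
These functions are nondecreasing and left-continuous, and integrals with respect to them are taken over intervals of the form $[s,t)$. Let
\[
\sigma^2(s,t)=\int_s^t\!\int_s^t(x\wedge y-xy)\,dK(x)\,dK(y),
\]
and let $a_n=\sigma(1/n,k_n/n)$, or $a_n=1$ if this number is zero. The two centering sequences are
\[
\mu_n=-n\int_0^{k_n/n}J(s)g(s)\,ds,\qquad
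\bar\mu_n=-n\int_{1/n}^{k_n/n}J(s)g(s)\,ds-d_{n,n}\,g(1/n).
\]

\begin{theorem}\label{thm}
If $F\in\mathcal R_\gamma$, and \eqref{kn} and Condition $\mathbf J$ hold, then
\[
\text{\rm(i)}\quad\frac{S_n(p)-\bar\mu_n}{\sqrt n\,a_n}\toD N(0,1),
\qquad\quad
\text{\rm(ii)}\quad\frac{S_n(p)-\mu_n}{\sqrt n\,a_n}\toD N(0,1).
\]
\end{theorem}

This contains both parts of Theorem 1 of \cite{OV}. There (ii) carries the extra assumption that $(\log n)/k_n^\varepsilon\to0$ for some $0<\varepsilon<\rho+1/2$, which we do not need. The case $p=1$ of (i) goes back to Viharos \cite{V95}.

The proof starts from two classical ideas. One is to write an L-statistic as an integral of a function of the empirical distribution function and to linearize the integrand; see Boos \cite{Boos} and Serfling \cite[Chapter 8]{Serfling}. The other is to rescale the empirical tail at a high quantile and to use Potter's bounds, as is done for the Hill estimator in Resnick \cite{Resnick}. What we add is the observation that after this rescaling a single integrable function dominates all four quantities to be estimated: the variance, the summands of the linear part, the remainder and $\mu_n-\bar\mu_n$. Consequently, the empirical tail is needed only at one point at a time, through the mean and variance of a binomial variable. We use no approximation or weak convergence of processes, no limit theorem for order statistics and no case distinction on $\rho$.

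Along the way we recover the asymptotic formula of \cite{OV} for the norming sequence.

\begin{proposition}\label{prop}
Under the conditions of Theorem {\rm\ref{thm}},
\[
\sqrt n\,a_n\sim p\gamma^p\left(\frac2{(1+\rho)(1+2\rho)}\right)^{1/2}\sqrt{k_n}\,J\Big(\frac{k_n}n\Big)\Big(\log\frac n{k_n}\Big)^{p-1}.
\]
\end{proposition}

The growth condition on $k_n$ also disappears from Corollary 1 of \cite{OV}, which concerns the tail index estimator
\[
\widehat\gamma_n=\Big(\frac{S_n(p)}{\alpha_n}\Big)^{1/p},\qquad
\alpha_n=\frac{k_n}{1+\rho}\,J\Big(\frac{k_n}n\Big)\log^p\frac n{k_n}.
\]

\begin{corollary}\label{cor}
Under the conditions of Theorem {\rm\ref{thm}}, $\mu_n/\alpha_n\to\gamma^p$ and
\[
\sqrt{k_n}\,\log\frac n{k_n}\,\Big\{\widehat\gamma_n-\Big(\frac{\mu_n}{\alpha_n}\Big)^{1/p}\Big\}
\toD N\Big(0,\frac{2\gamma^2(1+\rho)}{1+2\rho}\Big).
\]
\end{corollary}

\section{Proofs}

We use the following standard facts; see Theorems 1.5.2 and 1.5.6 and Proposition 1.3.6 of \cite{BGT}. They apply at zero after the substitution $x\mapsto1/x$.

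\begin{proposition}\label{rv}
Let $f$ be regularly varying at infinity with index $\beta$.

{\rm(a)} As $x\to\infty$, we have $\log f(x)/\log x\to\beta$, and $f(xz)/f(x)\to z^\beta$ locally uniformly in $z>0$.

{\rm(b) (Potter's bound)} For each $\delta>0$ there is an $x_0$ such that
$f(xz)/f(x)\le2\max(z^{\beta-\delta},z^{\beta+\delta})$ whenever $x\ge x_0$ and $xz\ge x_0$.
\end{proposition}

Write $k=k_n$ and $u=Q(1-k/n)$, so that $u\to\infty$. From now on $n$ is large; in particular, $u>2$ and $J(k/n)>0$. With $I$ denoting an indicator, define for $z>1/u$
\[
T_n(z)=\frac1k\sum_{j=1}^nI(X_j>uz),\quad
t_n(z)=\frac nk\bar F(uz),\quad
w_n(z)=\frac1z\Big(\frac{\log (uz)}{\log u}\Big)^{p-1}.
\]
Let $J_n(s)=J(sk/n)/J(k/n)$ for $0<s<1$ and $J_n(s)=0$ for $s\ge1$. Finally, fix a number $\kappa$ with $\max(0,-\rho)<\kappa<1/2$. This is where $\rho>-1/2$ is used.

\begin{lemma}\label{lem1}
For each $z>0$ we have $t_n(z)\to z^{-1/\gamma}$ and $w_n(z)\to1/z$, and $J_n(s)\to s^\rho I(s<1)$ locally uniformly on $(0,1)\cup(1,\infty)$. Moreover, there is an integrable function $M$ on $[1/2,\infty)$ such that for all large $n$,
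\begin{equation}\label{major}
J_n(s)\le2s^{-\kappa}\quad(s>0),\qquad
t_n(z)^{1/2-\kappa}\,w_n(z)\le M(z)\quad(z\ge1/2).
\end{equation}
\end{lemma}

\begin{proof}
For every $\lambda>1$ the definition of $u$ gives
\[
\bar F(u)\le k/n<\bar F(u/\lambda)\sim\lambda^{1/\gamma}\bar F(u).
\]
Hence $t_n(1)\le1$ and $t_n(1)\to1$, and the three limits follow from Proposition \ref{rv}(a). The first inequality in \eqref{major} is Potter's bound for $J$ with $\delta=\rho+\kappa$. For the second, note that $f(x)=\bar F(x)^{1/2-\kappa}x^{-1}\log^{p-1}x$ is regularly varying with index $-1-2\delta$, where now $\delta=(1/2-\kappa)/(2\gamma)>0$. Therefore
\[
t_n(z)^{1/2-\kappa}w_n(z)=t_n(1)^{1/2-\kappa}\,\frac{f(uz)}{f(u)}
\le2\max(z^{-1-\delta},z^{-1-3\delta})=:M(z).\qedhere
\]
\end{proof}

Next we express the quantities of Theorem \ref{thm} in the new scale. Put
\[
c_n=p\sqrt k\,J(k/n)\log^{p-1}u,\qquad \Phi_n(s)=\int_0^sJ_n(r)\,dr,
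\]
\[
h_n(z)=J_n(t_n(z))\,I(t_n(z)\ge1/k).
\]
Since $t_n(z)>1$ for $z<1$, the function $h_n$ vanishes there. By Lemma \ref{lem1},
\begin{equation}\label{h}
0\le h_n\le2t_n^{-\kappa},\qquad h_n(z)\to z^{-\rho/\gamma}I(z>1)\quad(z\ne1).
\end{equation}
We often omit the argument $z$.

\begin{lemma}\label{lem2}
With $\Gamma_n(y,z)=t_n(y)\wedge t_n(z)-\frac kn\,t_n(y)t_n(z)$, we have
\begin{align}
\frac{S_n(p)-\mu_n}{c_n}&=\int_{1/u}^\infty\sqrt k\,\{\Phi_n(T_n)-\Phi_n(t_n)\}\,w_n\,dz,\label{S}\\
\frac{\mu_n-\bar\mu_n}{c_n}&=\int_1^\infty\sqrt k\,\Phi_n(t_n)\,I(t_n<1/k)\,w_n\,dz,\label{mu}\\
\frac{n\sigma^2(1/n,k/n)}{c_n^2}&=\int_1^\infty\!\!\int_1^\infty\Gamma_n(y,z)\,(h_nw_n)(y)\,(h_nw_n)(z)\,dy\,dz.\label{var}
\end{align}
\end{lemma}

\begin{proof}
Let $m(dx)=px^{-1}\log^{p-1}x\,dx$ on $(1,\infty)$, and let
\[
\Psi(t)=n\int_0^{t\wedge(k/n)}J(s)\,ds,\qquad \bar F_n(x)=\frac1n\sum_{j=1}^nI(X_j>x).
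\]
The inequality $x<X_{n+1-i,n}$ is equivalent to $i\le n\bar F_n(x)$, and $x<Q(1-r)$ is equivalent to $\bar F(x)>r$. Since $m((1,y))=\log^py$, it follows that
\[
\log^pX_{n+1-i,n}=m\{\bar F_n\ge i/n\},\qquad -g(s)=m\{\bar F\ge s\}.
\]
Sum the first identity against the weights and integrate the second against $nJ(s)\,ds$. Tonelli's theorem gives
\[
S_n(p)=\int\Psi(\bar F_n)\,dm,\qquad \mu_n=\int\Psi(\bar F)\,dm,
\]
\[
\mu_n-\bar\mu_n=n\int_0^{1/n}J(s)\{g(1/n)-g(s)\}\,ds=\int_{\{\bar F<1/n\}}\Psi(\bar F)\,dm .
\]
Here $\mu_n<\infty$, because $\Psi$ is bounded, $\Psi(t)=O(t^{1-\kappa})$ as $t\downarrow0$, and $\bar F$ is eventually below a negative power of $x$.

Also $g(t)-g(s)=m\{s\le\bar F<t\}$. Thus on $(0,1)$ the measure $dg$ is the image of $m$ under $\bar F$. As $dK=J\,dg$, we get
\[
\sigma^2(1/n,k/n)=\iint\{\bar F(x)\wedge\bar F(x')-\bar F(x)\bar F(x')\}J(\bar F(x))J(\bar F(x'))\,m(dx)\,m(dx'),
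\]
where both variables range over $\{1/n\le\bar F<k/n\}$.

Now substitute $x=uz$ and $x'=uy$. Then $m(dx)=p\log^{p-1}u\cdot w_n(z)\,dz$ and $\Psi(sk/n)=kJ(k/n)\Phi_n(s)$, which yields \eqref{S}--\eqref{var}. In \eqref{mu} and \eqref{var} the integrands vanish if $z<1$ or $y<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We have $0\le\Gamma_n(y,z)\le\sqrt{t_n(y)t_n(z)}$. By \eqref{major} and \eqref{h}, the integrand in \eqref{var} is therefore dominated by $4M(y)M(z)$, and
\begin{equation}\label{tau}
\frac{n\sigma^2(1/n,k/n)}{c_n^2}\to
\int_1^\infty\!\!\int_1^\infty\frac{(y\vee z)^{-1/\gamma}}{(yz)^{1+\rho/\gamma}}\,dy\,dz
=\frac{2\gamma^2}{(1+\rho)(1+2\rho)}=:\tau^2 .
\end{equation}
Thus $\sqrt n\,a_n\sim\tau c_n$. Finally, $\bar F(u)\sim k/n$ and Proposition \ref{rv}(a) give $\log u\sim\gamma\log(n/k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Since $\sqrt n\,a_n\sim\tau c_n$, it is enough to show that $(S_n(p)-\mu_n)/c_n\toD N(0,\tau^2)$ and $(\mu_n-\bar\mu_n)/c_n\to0$.

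\smallskip
\emph{The linear part.} Define
\[
W_n=\int_1^\infty\sqrt k\,(T_n-t_n)h_nw_n\,dz=\sum_{j=1}^n(\xi_{j,n}-E\xi_{j,n}),
\]
where the variables
\[
\xi_{j,n}=k^{-1/2}\int_1^\infty I(X_j>uz)\,h_nw_n\,dz,\qquad 1\le j\le n,
\]
are independent and identically distributed. The covariance of $I(X_j>uy)$ and $I(X_j>uz)$ is $(k/n)\Gamma_n(y,z)$. Hence $\Var W_n$ equals \eqref{var} and tends to $\tau^2$. Furthermore,
\[
0\le\xi_{j,n}\le\int_1^\infty k^{-1/2}h_nw_n\,dz\to0 .
\]
Indeed, the integrand tends to zero pointwise, and it is at most $2M$ because $k^{-1/2}\le t_n^{1/2}$ wherever $h_n\ne0$. So Lindeberg's condition holds trivially, and $W_n\toD N(0,\tau^2)$.

\smallskip
\emph{The remainder.} The variable $kT_n(z)$ is binomial with mean $kt_n(z)$, so
\begin{equation}\label{binom}
E\{k(T_n-t_n)^2\}\le t_n,\qquad T_n(z)\toP z^{-1/\gamma}\quad(z>0).
\end{equation}
In particular, the event $A_n=\{T_n(1/2)\ge1\}$ has probability tending to one. On $A_n$ the integrand of \eqref{S} vanishes for $z<1/2$, since there $T_n\ge1$ and $t_n\ge1$, while $\Phi_n$ is constant on $[1,\infty)$. For $z\ge1/2$ write
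\[
\Phi_n(T_n)-\Phi_n(t_n)=(T_n-t_n)D_n,\qquad
D_n=\int_0^1J_n\big(\lambda t_n+(1-\lambda)T_n\big)\,d\lambda .
\]
Then on $A_n$,
\[
\frac{S_n(p)-\mu_n}{c_n}=W_n+R_n,\qquad
R_n=\int_{1/2}^\infty\sqrt k\,(T_n-t_n)(D_n-h_n)\,w_n\,dz .
\]
Because $T_n\ge0$, the first inequality in \eqref{major} gives the nonrandom bound
\[
0\le D_n\le2\int_0^1(\lambda t_n)^{-\kappa}\,d\lambda\le4t_n^{-\kappa}.
\]
Together with \eqref{h}, this shows that $|D_n-h_n|\le4t_n^{-\kappa}$. Fix $z\ne1$. By \eqref{binom} and the locally uniform convergence of $J_n$, the variable $D_n(z)$ converges in probability to $z^{-\rho/\gamma}I(z>1)$, which is also the limit of $h_n(z)$. As the sequence $t_n(z)^{-\kappa}$ is bounded, we obtain
\[
\delta_n(z):=\big(E\{D_n(z)-h_n(z)\}^2\big)^{1/2}\to0 .
\]
The Cauchy--Schwarz inequality and \eqref{binom} now give
\[
E|R_n|\le\int_{1/2}^\infty t_n^{1/2}\,\delta_n\,w_n\,dz\to0,
\]
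since the integrand is dominated by $4M$. This proves (ii).

\smallskip
\emph{The centering.} By \eqref{major}, $\Phi_n(s)\le4s^{1-\kappa}$. Where $t_n<1/k$ we have $\sqrt k<t_n^{-1/2}$, so the integrand in \eqref{mu} is at most $4M$. For each fixed $z$ it is eventually zero. Hence $(\mu_n-\bar\mu_n)/c_n\to0$, and (i) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
From $-g(s)=m\{\bar F\ge s\}$ and Proposition \ref{rv}(a) we get $-g(s)\sim\gamma^p\log^p(1/s)$ as $s\downarrow0$. Karamata's theorem \cite[Section 1.5.6]{BGT} states that $\int_0^tf(s)\,ds\sim tf(t)/(1+\rho)$ as $t\downarrow0$ if $f$ is regularly varying at zero with index $\rho>-1$. Taking $f=-Jg$ gives $\mu_n/\alpha_n\to\gamma^p$. By Theorem \ref{thm}(ii) and Proposition \ref{prop},
\[
\sqrt k\,\log\frac nk\,\Big\{\frac{S_n(p)}{\alpha_n}-\frac{\mu_n}{\alpha_n}\Big\}
\toD N\Big(0,\frac{2p^2\gamma^{2p}(1+\rho)}{1+2\rho}\Big).
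\]
In particular, $S_n(p)/\alpha_n\toP\gamma^p$. It remains to apply the mean value theorem to $x^{1/p}$, whose derivative at $\gamma^p$ is $\gamma^{1-p}/p$.
\end{proof}

\end{document}
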